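\documentclass[11pt, onecolumn, a4paper]{article}

\usepackage{amssymb, amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\vm}{\mathbf{m}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\boldsymbol{\sigma}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Worst-Case Performance of Multiclass FIFO over Multiple Hops: A Deterministic Single-Ingress Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multiclass FIFO node serves each packet at a rate that depends on its class. For one such node with leaky-bucket inputs, Jiang proved a tight delay bound, along with backlog, guaranteed rate and service curve bounds. We treat a path of any number of nodes, with rates that depend on both the class and the node. We assume that all traffic enters at the first node, that no node has load above one, and that packets may be arbitrarily short. The worst-case delay is shown to equal the least variation of a feasible slow-down of the nodes, up to one packet service time per additional hop. A closed-form bound is exact for two nodes, and on longer paths whose interior nodes are fully loaded. In general, the exact packet-level value is NP-hard to compute. The other three metrics are also determined up to explicit packet terms. At one node they are found exactly, and the backlog is strictly below the earlier bound whenever the class rates are not all equal.
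\end{abstract}

\section{Introduction}\label{sec-1}

In a multiclass FIFO queue, packets leave in their order of arrival, and the time needed to serve a bit depends on the class of the packet. Jiang \cite{Jiang13} showed that if class $n$ has burst size $\sigma_n$ and service rate $C_n$, and the load is at most one, then the worst-case delay is $\sum_n \sigma_n/C_n$.

Packets often cross several such queues in a row. A gateway may inspect, encrypt and then transmit them, and a class that is cheap at one stage may be expensive at the next. In a multi-hop wireless downlink, the rate used for a class may change at every relay. In both cases the traffic enters at one point and different classes have different bottlenecks.

To our knowledge, the worst case has not been determined for such a path. The results of \cite{Jiang13, JM16} concern one node, and the exact network results of \cite{LMMS06, BS15} assume that a node serves all flows alike. Applying the one-node bound hop by hop gives a bound that is exponential in the path length.

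This paper extends the delay theorem of \cite{Jiang13}, together with its tightness, to paths with a single ingress and load at most one at each node. The result can be described as follows. Increase the per-bit service times in any way that keeps every load at most one. Charge each burst for the total rise of its per-bit service time along the path, starting from zero. The smallest possible charge is the worst-case delay, up to one packet service time per additional hop. It is computed by a small linear program, and it shows exactly when bursts are paid only once. We obtain corresponding results for backlog, guaranteed rate, service curve and the delay at an interior node.

Sec.~\ref{sec-2} sets up the model. Sec.~\ref{sec-3} reviews what known results give. Sec.~\ref{sec-4} states and proves the theorems and compares them with those results. Sec.~\ref{sec-5} concludes and discusses related work.

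\section{The System Model}\label{sec-2}

\subsection{The System Model}

There are $N$ classes and $H$ nodes in series. Each node is FIFO, work-conserving and store-and-forward, has an unlimited buffer, and starts empty. Time is continuous. \emph{All packets enter at node $1$.} Node $h$ serves class $n$ at rate $C_{n,h}$, and $m_{n,h}=1/C_{n,h}$ is the service time per bit.

Packets are numbered in order of arrival, with ties broken arbitrarily. Packet $i$ has arrival time $a_i>0$, class $c_i$ and length $l_i\in(0,L_{c_i}]$. It leaves node $h$ at time
\begin{equation}\label{eq-rec}
d_{i,h}=\max\{d_{i,h-1},\,d_{i-1,h}\}+l_i\,m_{c_i,h},\qquad d_{i,0}=a_i,\quad d_{0,h}=0 .
\end{equation}

We require $m_{n,1}>0$ but allow $m_{n,h}=0$ for $h>1$. Since $d_{i,h-1}$ is nondecreasing in $i$, a packet with zero service time at node $h$ does not affect the other packets there. A class that leaves the path can therefore be represented by zero service times from that point on. In particular, the model covers each route of a tree in which traffic enters at the root.

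Let $A_n(s,t)$ be the number of class $n$ bits arriving in $[s,t]$. A packet sequence is \emph{conformant} if
$$
A_n(s,t)\le r_n(t-s)+\sigma_n \qquad\text{for all $n$ and all $s\le t$},
$$
where $r_n>0$ and $\sigma_n\ge L_n>0$. Bold symbols are vectors indexed by class, such as $\vm_h=(m_{n,h})_n$. We assume throughout that
$$
\rho_h\equiv \vm_h\cdot\vr\le 1,\qquad h=1,\dots,H,
$$
as delays are otherwise unbounded. There is no minimum packet length, and our lower bounds make use of this. When $H=1$ we omit the node index.

\subsection{Performance Metrics of Interest}

All suprema below range over finite conformant sequences.

(i) The worst-case delay is $D^*=\sup\,(d_{j,H}-a_j)$. For $0\le g<H$, the worst-case delay over nodes $g+1,\dots,H$ is $D^*_g=\sup\,(d_{j,H}-d_{j,g})$.

(ii) Let $B_n(t)$ be the total length of the class $n$ packets with $a_i\le t<d_{i,H}$. For weights $w_n\ge0$, not all zero, the worst-case backlog is $B^*_w=\sup\sum_n w_nB_n(t)$. We write $B^*$ when all weights are one. A class that leaves the path early should be given weight zero.

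(iii) For a class $n$ packet $j$, the guaranteed rate clock \cite{GR} with rate $R$ is $GRC_j=\max\{a_j,GRC_{j'}\}+l_j/R$. Here $j'$ is the previous class $n$ packet, and the clock starts at zero. The smallest error term with which the path is a guaranteed rate server to class $n$ is $E^*_n(R)=\sup_{c_j=n}(d_{j,H}-GRC_j)$.

(iv) Let $A_n(t)=A_n(0,t)$, and let $A^*_n(t)$ be the total length of the class $n$ packets with $d_{i,H}\le t$. A function $\beta$ is a service curve for class $n$ \cite{NetCal} if $A_n^*(t)\ge\inf_{0\le s\le t}\{A_n(s)+\beta(t-s)\}$ always holds. We write $T_n^*(R)$ for the least $T\ge0$ such that $R\,(t-T)^+$ is a service curve, and set it to $\infty$ if there is none.

In (iii) and (iv) we also consider an \emph{unpoliced} class $n$, whose own leaky-bucket constraint is removed.

The packet terms in our results are expressed through
$$
\lambda_h=\max_n L_n m_{n,h},\qquad \Lambda=\sum_{h=1}^H\lambda_h-\max_h\lambda_h .
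$$
Thus $\Lambda=0$ for $H=1$, and $\Lambda\to0$ as the maximum packet lengths tend to zero.

\section{Direct Results and the Limitations}\label{sec-3}

For $H=1$ and a given class $n$, put
$$
r_\Sigma=\sum_k r_k,\qquad \bar\rho=\sum_{k\ne n}\frac{r_k}{C_k},\qquad \bar\sigma=\sum_{k\ne n}\frac{\sigma_k}{C_k},\qquad R_n=(1-\bar\rho)C_n .
$$
With $C_{max}=\max_kC_k$, the four theorems of \cite{Jiang13} state that $D^*=\sum_k\sigma_k/C_k$ and
\begin{align}
B^*&\le\min\Big\{\sum_k\sigma_k\Big(1+\frac{r_\Sigma}{C_k}\Big),\ \ C_{max}\sum_k\frac{\sigma_k}{C_k}+\rho\,C_{max}\max_k\frac{L_k}{C_k}\Big\},\label{eq-oldb}\\
E^*_n(R_n)&\le\frac{\bar\sigma}{1-\bar\rho},\qquad T^*_n(R_n)\le\frac{\bar\sigma+L_n/C_n}{1-\bar\rho}.\label{eq-olde}
\end{align}

There are two direct ways to carry the delay bound to a path. The first uses the fact that a flow delayed by at most $\Delta$ has burst size at most $\sigma_n+r_n\Delta$ \cite{NetCal}, and applies the one-node bound at each node.

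\begin{corollary}\label{co-hop}
{\bf Hop by Hop:} $D^*\le\Delta_H$, where $\Delta_0=0$ and $\Delta_h=(1+\rho_h)\Delta_{h-1}+\vm_h\cdot\vs$.
\end{corollary}

The second charges each packet its largest service time along the path. This is the delay composition idea of Jayachandran and Abdelzaher \cite{JA08}. In our model it takes the following form, which is also a special case of Th.~\ref{th-db}(b) below.

\begin{corollary}\label{co-slow}
{\bf Slowest Node:} If $\sum_n r_n\max_h m_{n,h}\le1$, then $D^*\le\sum_n\sigma_n\max_h m_{n,h}+\Lambda$.
\end{corollary}

\subsection{The Limitations}\label{sec-lim}

Consider two classes with the same parameters $(r,\sigma)$. Odd nodes serve class 1 at 1 Mbps and class 2 at 100 Mbps, and even nodes do the reverse. With $r$ in Mbps, each node has load $\rho=1.01\,r$.

The bound of Cor.~\ref{co-hop} grows like $(1+\rho)^H$. Cor.~\ref{co-slow} avoids this growth but requires $r\le 1/2$, which excludes about half of the admissible loads. Neither result says how the delay actually behaves at higher loads. Also, (\ref{eq-oldb}) and (\ref{eq-olde}) come without matching lower bounds, even at one node.

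\section{Main Results}\label{sec-4}

The first four theorems correspond to the four metrics. Two further theorems treat interior nodes and the packet term.

\subsection{Summary of Main Results}

The \emph{variation} of a nonnegative sequence $u=(u_1,\dots,u_H)$ is
$$
V(u)=\sum_{h=1}^H(u_h-u_{h+1})^+=\frac12\sum_{h=0}^{H}|u_h-u_{h+1}|,\qquad u_0=u_{H+1}=0 .
$$
A \emph{feasible slow-down} is an array $\mu$ with $\mu_{n,h}\ge m_{n,h}$ and $\sum_n r_n\mu_{n,h}\le1$ for all $n$ and $h$. Define
$$
\Phi=\min\Big\{\sum_n\sigma_nV(\mu_{n,\cdot}) :\ \mu\text{ is a feasible slow-down}\Big\}.
$$
This is a linear program with $O(NH)$ variables and constraints.

\begin{theorem}\label{th-db}
(i) {\bf Delay Bound:} On a single-ingress path with all $\rho_h\le1$, the following hold.
\begin{enumerate}
\item[(a)] The worst-case delay satisfies
$$
D^*\le U\equiv\sum_n\sigma_nV(m_{n,\cdot})+\sum_{h=1}^{H-1}\max_n L_n\min\{m_{n,h},m_{n,h+1}\}.
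$$
Equality holds if $\rho_h=1$ for all $1<h<H$, and in particular whenever $H\le2$.
\item[(b)] At all such loads, $\ \Phi\le D^*\le\Phi+\Lambda$.
\item[(c)] Let $\hat m_{n,h}=\min\{\max_{g\le h}m_{n,g},\ \max_{g\ge h}m_{n,g}\}$. Then $\Phi\ge\sum_n\sigma_n\max_hm_{n,h}$, with equality if and only if $\sum_n r_n\hat m_{n,h}\le1$ for every $h$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th-bb}
(ii) {\bf Backlog Bound:} Let $r_w=\sum_nw_nr_n$. Extend the path by a node with $m_{n,H+1}=w_n/r_w$, which has load one, and let $D^+$ be the worst-case delay of the extended path. Then
$$
B_w^*=r_w\,D^+ .
$$
In particular, for $H=1$,
\begin{equation}\label{eq-newb}
B^*=\sum_n\sigma_n\max\Big\{1,\frac{r_\Sigma}{C_n}\Big\}+\max_nL_n\min\Big\{1,\frac{r_\Sigma}{C_n}\Big\}.
\end{equation}
\end{theorem}

For the next two theorems, fix $R>0$ and a class $n$ with $m_{n,h}>0$ for all $h$. Let $\Psi_n(R)$ be the minimum of $\sum_k\sigma_kV(\mu_{k,\cdot})$ over $\mu\ge0$ and $0\le\nu_1\le\dots\le\nu_H$, subject to
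$$
\mu_{k,h}+\nu_h\one_{\{k=n\}}\ge m_{k,h},\qquad \sum_kr_k\mu_{k,h}+R\,\nu_h\le1\qquad\text{for all }k,h .
$$
If class $n$ is unpoliced, we also require $\mu_{n,\cdot}=0$. An infeasible minimum is $\infty$. Write $\bar\rho_h=\sum_{k\ne n}r_km_{k,h}$. For $H=1$, set $\theta=0$ if $R\le R_n$, and $\theta=(R-R_n)/(R-r_n)$ otherwise. Since $\rho\le1$ means $r_n\le R_n$, we have $0\le\theta\le1$.

\begin{theorem}\label{th-gr}
(iii) {\bf Guaranteed Rate to Each Traffic Class:}
$$
\Psi_n(R)\le E^*_n(R)\le\Psi_n(R)+\Lambda .
$$
If class $n$ is unpoliced, $E_n^*(R)$ is finite if and only if
\begin{equation}\label{eq-rate}
R\le\min_{1\le g\le h\le H}(1-\bar\rho_h)\,C_{n,g}.
\end{equation}
If class $n$ is policed and $H=1$, then $E_n^*(R)=\bar\sigma+\theta\sigma_n/C_n$.
\end{theorem}

\begin{theorem}\label{th-sc}
(iv) {\bf Service Curve to Each Traffic Class:}
$$
\Psi_n(R)\le T^*_n(R)\le\Psi_n(R)+\sum_{h<H}\lambda_h+L_nm_{n,H}.
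$$
If class $n$ is policed and $H=1$, then $T_n^*(R)=\bar\sigma+[L_n+\theta(\sigma_n-L_n)]/C_n$.
\end{theorem}

\begin{theorem}\label{th-int}
(v) {\bf Delay at Interior Nodes:} For $0\le g<H$, let $\Phi_g$ be the maximum of $\sum_{h=1}^H\vm_h\cdot\vy_h-G_{g,H}$ over nonnegative variables $\tau,y,\xi,G$ that satisfy, for all $n$, $1\le h\le H$ and $1\le p\le g$,
\begin{gather*}
y_{n,h}\le r_n\tau_h+\xi_{n,h}-\xi_{n,h-1},\qquad \xi_{n,h}\le\sigma_n,\qquad \xi_{n,0}=G_{0,0}=G_{p,0}=0,\\
G_{0,h}=G_{0,h-1}+\tau_h,\qquad G_{p,h}\ge G_{p-1,h},\qquad G_{p,h}\ge G_{p,h-1}+\vm_p\cdot\vy_h .
\end{gather*}
Then $\Phi_g\le D^*_g\le\Phi_g+\Lambda$.
\end{theorem}

By truncating the path, Th.~\ref{th-int} applies to any single node and to any run of consecutive nodes.

\begin{theorem}\label{th-np}
(vi) {\bf The Packet Term:} For $H\ge2$, $D^*$ is the largest of the optima of $N(N+1)^{H-2}$ linear programs, each with $O(NH)$ variables and constraints. When $N$ and $H$ are part of the input, computing $D^*$ is NP-hard, even if all $L_n=1$ and all $m_{n,h}\in\{1,2,3,4\}$.
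\end{theorem}

\subsection{Proofs}

\subsubsection{Preliminaries}

Give the \emph{cell} $(i,h)$ the weight $l_im_{c_i,h}$. Unfolding (\ref{eq-rec}) gives the classical formula for queues in series (see e.g.\ \cite{GW91}):
\begin{equation}\label{eq-lpp}
d_{j,H}=\max_{1\le k_0\le k_1\le\dots\le k_H=j}\Big\{a_{k_0}+\sum_{h=1}^H\ \sum_{i=k_{h-1}}^{k_h}l_i\,m_{c_i,h}\Big\}.
\end{equation}
We call the set of cells in such a double sum a \emph{staircase}. A \emph{chain} is a set of cells that can be listed with both coordinates nondecreasing. Every chain in $\{1,\dots,j\}\times\{1,\dots,H\}$ extends to a staircase with $k_0=1$. Hence $d_{j,H}$ is at least $a_1$ plus the weight of any such chain.

Leaky buckets and rate clocks will be handled together. A \emph{meter} $b$ consists of a set of classes $S_b$, a rate $r_b>0$ and a depth $\sigma_b\in(0,\infty]$. Its level $x_b$ starts at zero, drains at rate $r_b$ while positive, and jumps by $l_i$ when a packet $i$ with $c_i\in S_b$ arrives. We use the \emph{positions} $1^-<1^+<2^-<2^+<\cdots$, where $i^-$ and $i^+$ lie just before and just after the arrival of packet $i$, both at time $a_i$. Then
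\begin{equation}\label{eq-level}
x_b(i^+)=\max_{k\le i}\Big\{\sum_{q=k}^il_q\one_{\{c_q\in S_b\}}-r_b(a_i-a_k)\Big\}.
\end{equation}

Given finitely many meters, we call a sequence conformant if no level ever exceeds its depth. By (\ref{eq-level}), this agrees with Sec.~\ref{sec-2} for the \emph{standard meters} $(\{n\},r_n,\sigma_n)$. The \emph{clock meter} $(\{n\},R,\infty)$ imposes no constraint. Writing $z$ for its level, we have for every class $n$ packet $j$
\begin{equation}\label{eq-clock}
GRC_j=a_j+z(j^+)/R,\qquad GRC_j-l_j/R=a_j+z(j^-)/R .
\end{equation}

A \emph{plan} is a list of steps $q=1,\dots,Q$. Step $q$ has a duration $\tau_q\ge0$, a volume vector $\vy_q\ge0$ and finite end levels $0\le\xi_{b,q}\le\sigma_b$. With $\xi_{b,0}=0$, these must satisfy
\begin{equation}\label{eq-plan}
\sum_{n\in S_b}y_{n,q}\le r_b\tau_q+\xi_{b,q}-\xi_{b,q-1}\qquad\text{for all }b,q .
\end{equation}
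A step may be marked \emph{single} if $\tau_q=0$ and its volume consists of at most $L_c$ bits of one class $c$. The other steps are \emph{ordinary}.

\begin{lemma}\label{lm-plan}
(a) Let $P_0\le\dots\le P_Q$ be positions in a conformant sequence. Let $\tau_q$ and $\vy_q$ be the time and the traffic between $P_{q-1}$ and $P_q$, and let $\xi_{b,q}=x_b(P_q)$ for $q\ge1$. These form a plan.

(b) Fix a plan and a class $n$, and put $t_q=1+\tau_1+\dots+\tau_q$. There are conformant sequences, indexed by $M\to\infty$, that consist of one group of packets per step followed by a class $n$ \emph{probe} packet arriving at $t_Q$, with the following properties. Group $q$ arrives in $[t_{q-1},t_q]$ and has volume $(1-o(1))\vy_q$. A single step uses at most one packet. At time $t_q$, after group $q$, the levels are at most $\xi_{b,q}+o(1)$. After the probe they are at most $\xi_{b,Q}+o(1)$.
\end{lemma}

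\begin{proof}
(a) Between $P_{q-1}$ and $P_q$, meter $b$ gains $\sum_{n\in S_b}y_{n,q}$ and drains at most $r_b\tau_q$. Replacing $x_b(P_0)$ by zero only weakens the first inequality.

(b) Start at time $1$. Send each single step as one packet. Split each ordinary step $q$ into $M$ \emph{rounds}. In a round, wait for $\tau_q/M$ and then send one packet of length $y_{k,q}/M$ for each class $k$. Packets of length zero are omitted. Let $\delta=(1+\sum_{k,q}y_{k,q})/M$, and give the probe length $\delta$.

Within each ordinary step, interpolate linearly between $\xi_{b,q-1}$ and $\xi_{b,q}$. We claim that after every round or single step, $x_b$ exceeds the interpolated value by at most $\delta$. A round that adds $v\le\delta$ to the meter changes its level from $x$ to $\max\{x+v-r_b\tau_q/M,\ v\}$. By (\ref{eq-plan}), $v-r_b\tau_q/M$ is at most the increment of the interpolated value, and that value is nonnegative. So a round preserves the claim. A single step preserves it directly by (\ref{eq-plan}).

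Including the probe, all levels are therefore at most $\sigma_b+2\delta$. Multiply every length by $\kappa=\min_b(1+2\delta/\sigma_b)^{-1}$, which tends to $1$. By (\ref{eq-level}), each new level is at most $\kappa$ times the old one, so the sequence is conformant. For large $M$ it also respects the maximum packet lengths.
\end{proof}

\begin{lemma}\label{lm-main}
Given numbers $\pi_b\ge0$, let
\begin{equation}\label{eq-dual}
F=\min\ \sum_b\sigma_b\sum_{h=1}^H(\mu_{b,h}-\mu_{b,h+1})^+,\qquad \mu_{b,H+1}=\pi_b,
\end{equation}
where $\infty\cdot0=0$ and the minimum is over $\mu\ge0$ such that $\sum_{b:\,k\in S_b}\mu_{b,h}\ge m_{k,h}$ and $\sum_br_b\mu_{b,h}\le1$ for all $k$ and all $h\le H$. Then, for every class $n$,
\begin{align}
F&\le\sup_{c_j=n}\Big\{d_{j,H}-a_j-\sum_b\pi_bx_b(j^+)\Big\}\le F+\Lambda,\label{eq-plus}\\
F&\le\sup_{c_j=n}\Big\{d_{j,H}-a_j-\sum_b\pi_bx_b(j^-)\Big\}\le F+\sum_{h<H}\lambda_h+L_nm_{n,H}.\label{eq-minus}
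\end{align}
\end{lemma}

\begin{proof}
Consider the linear program that maximizes
\begin{equation}\label{eq-primal}
\sum_{h=1}^H(\vm_h\cdot\vy_h-\tau_h)-\sum_b\pi_b\xi_{b,H}
\end{equation}
over plans with $H$ ordinary steps. The zero plan is feasible. With multipliers $\mu_{b,h}\ge0$ for (\ref{eq-plan}), the Lagrangian is
$$
\sum_{k,h}y_{k,h}\Big(m_{k,h}-\sum_{b:\,k\in S_b}\mu_{b,h}\Big)+\sum_h\tau_h\Big(\sum_br_b\mu_{b,h}-1\Big)+\sum_{b,h}\xi_{b,h}(\mu_{b,h}-\mu_{b,h+1}).
$$
Its supremum over $y\ge0$, $\tau\ge0$ and $0\le\xi_{b,h}\le\sigma_b$ is the objective in (\ref{eq-dual}) when $\mu$ satisfies the stated constraints, and is $\infty$ otherwise. By linear programming duality, the supremum of (\ref{eq-primal}) equals $F$, also when $F=\infty$.

For the lower bounds, realize any such plan by Lemma~\ref{lm-plan}(b), and let $j$ be the probe. The cells $(i,h)$ with packet $i$ in group $h$ form a chain. Hence $d_{j,H}\ge1+\sum_h\vm_h\cdot\vy_h-o(1)$. Also $a_j=1+\sum_h\tau_h$ and $x_b(j^\pm)\le\xi_{b,H}+o(1)$. Both suprema are thus at least (\ref{eq-primal}).

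For the upper bounds, take a maximizer $k_0,\dots,k_H$ in (\ref{eq-lpp}) and an index $h_*\in\{1,\dots,H+1\}$. Apply Lemma~\ref{lm-plan}(a) to the positions
\begin{equation}\label{eq-pos}
P_h=k_h^-\ \text{ for }0\le h<h_*,\qquad P_h=k_h^+\ \text{ for }h_*\le h\le H .
\end{equation}
Step $h$ contains the packets $k_{h-1},\dots,k_h$, except for $k_h$ when $h<h_*$ and except for $k_{h-1}$ when $h>h_*$. The durations add up to $a_j-a_{k_0}$. So $d_{j,H}-a_j$ equals $\sum_h(\vm_h\cdot\vy_h-\tau_h)$ plus the weight of one cell at each node $h\ne h_*$.

Choosing $h_*\le H$ to maximize $\lambda_{h_*}$ gives $P_H=j^+$ and proves (\ref{eq-plus}). Choosing $h_*=H+1$ gives $P_H=j^-$, and the extra cell at node $H$ is $(j,H)$. This proves (\ref{eq-minus}).
\end{proof}

To account for the extra cells exactly, define a \emph{pattern} to be a list of nodes $1=h_0<\dots<h_K=H$ together with classes $\gamma_1,\dots,\gamma_K$. A plan for this pattern uses the standard meters and has ordinary steps $(\tau_q,\vy_q)$, $q=0,\dots,K$. Between ordinary steps $q-1$ and $q$ it has a single step of class $\gamma_q$ and length $\ell_q$. Its \emph{value} is
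\begin{equation}\label{eq-value}
W=\sum_{q=0}^K(\vm_{h_q}\cdot\vy_q-\tau_q)+\sum_{q=1}^K\ell_q\sum_{h=h_{q-1}}^{h_q}m_{\gamma_q,h}.
\end{equation}

\begin{lemma}\label{lm-pat}
$D^*$ is the supremum of $W$ over all patterns and their plans. It does not change if only the delays of one given class are counted.
\end{lemma}

\begin{proof}
In a maximizing staircase for (\ref{eq-lpp}), let $i_1<\dots<i_K$ be the packets that occupy more than one cell. Packet $i_q$ occupies nodes $h_{q-1},\dots,h_q$ for some $1=h_0<\dots<h_K=H$. Put $\gamma_q=c_{i_q}$. The positions $k_0^-,i_1^-,i_1^+,\dots,i_K^-,i_K^+,j^+$ then give a plan with $W=d_{j,H}-a_j$.

Conversely, realize a plan by Lemma~\ref{lm-plan}(b). Place the packets of ordinary step $q$ at node $h_q$, and the packet of single step $q$ at nodes $h_{q-1},\dots,h_q$. These cells form a chain. So the probe, whose class is arbitrary, has delay at least $W-o(1)$.
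\end{proof}

\subsubsection{Proof of Theorem \ref{th-db}}

(a) Let $J_1=0$ and
$$
J_{h+1}=J_h+\sum_n\sigma_n(m_{n,h}-m_{n,h+1})^++\max_nL_n\min\{m_{n,h},m_{n,h+1}\}.
$$
Let $\vx$ be the vector of levels of the standard meters. Since $U=J_H+\vm_H\cdot\vs$, the upper bound follows from
\begin{equation}\label{eq-inv}
d_{i,h}-a_i\le J_h+\vm_h\cdot\vx(i^+),
\end{equation}
which we prove by induction on $i+h$. Write $c=c_i$, and note that $x_c(i^+)\ge l_i$.

Suppose first that $i>1$ and $d_{i,h}=d_{i-1,h}+l_im_{c,h}$. The meter dynamics give
$$
\vm_h\cdot\vx(i^+)\ge\vm_h\cdot\vx((i-1)^+)+l_im_{c,h}-\rho_h(a_i-a_{i-1}).
$$
As $\rho_h\le1$, (\ref{eq-inv}) follows from the case $(i-1,h)$.

Otherwise $d_{i,h}=d_{i,h-1}+l_im_{c,h}$. For $h=1$, (\ref{eq-inv}) follows from $x_c(i^+)\ge l_i$. For $h>1$, it suffices to show that
$$
(\vm_{h-1}-\vm_h)\cdot\vx(i^+)+l_im_{c,h}\le J_h-J_{h-1}.
$$
Each class $n\ne c$ contributes at most $\sigma_n(m_{n,h-1}-m_{n,h})^+$ to the left side. For class $c$, use $x_c\le\sigma_c$ if $m_{c,h-1}\ge m_{c,h}$, and $x_c\ge l_i$ otherwise. In both cases its contribution, including $l_im_{c,h}$, is at most $\sigma_c(m_{c,h-1}-m_{c,h})^++l_i\min\{m_{c,h-1},m_{c,h}\}$. This proves (\ref{eq-inv}).

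Now suppose that all interior nodes have load one. Take the pattern that lists all nodes. For $1\le h<H$, let $\gamma_h$ maximize $L_n\min\{m_{n,h},m_{n,h+1}\}$, and let $\ell_h=L_{\gamma_h}$. Choose the levels before and after single step $h$ to be
$$
\xi^h_n=\big(\sigma_n-L_n\one_{\{n=\gamma_h\}}\big)\one_{\{m_{n,h}>m_{n,h+1}\}},\qquad \eta^h_n=\xi^h_n+L_n\one_{\{n=\gamma_h\}} .
$$
Both lie in $[0,\sigma_n]$. Put $\eta^0=0$ and $\xi^H=\vs$.

Give the ordinary step at node $h$ a duration $\tau$ and the volume $\tau\vr+\xi^h-\eta^{h-1}$. For $h\in\{1,H\}$ take $\tau=0$, which gives a nonnegative volume. For interior $h$, take $\tau$ large enough to make the volume nonnegative. In both cases $(\rho_h-1)\tau=0$, so the step contributes $\vm_h\cdot(\xi^h-\eta^{h-1})$ to $W$. Summing,
$$
W=\vm_H\cdot\vs+\sum_{h<H}\big[(\vm_h-\vm_{h+1})\cdot\xi^h+L_{\gamma_h}m_{\gamma_h,h}\big].
$$
The bracket equals $J_{h+1}-J_h$ by the choice of $\xi^h$ and $\gamma_h$. Hence $W=U$, and Lemma~\ref{lm-pat} gives $D^*\ge U$.

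(b) Apply (\ref{eq-plus}) to the standard meters with $\pi=0$. Then $F=\Phi$.

(c) The descents of a sequence $u$ after a maximum add up to at least $\max_hu_h$. So $V(u)\ge\max_hu_h$, with equality exactly when $u$ is unimodal, that is, first nondecreasing and then nonincreasing. This gives the inequality.

If equality holds, every row of an optimal $\mu$ is unimodal and lies above the corresponding row of $m$. Hence $\mu\ge\hat m$, and $\sum_nr_n\hat m_{n,h}\le1$. Conversely, under this condition $\hat m$ is a feasible slow-down. Its rows are unimodal and have the same maxima as the rows of $m$, so it attains the lower bound.
\qed

\subsubsection{Proof of Theorem \ref{th-bb}}

If the path is not empty at time $t$, the packets present are $i,\dots,j$ for some $i\le j$ with $a_j\le t<d_{i,H}$. The added node needs time $\sum_nw_nB_n(t)/r_w$ to serve them, and it cannot start before $d_{i,H}$. Thus $\sum_nw_nB_n(t)\le r_w(d_{j,H+1}-a_j)$, and $B^*_w\le r_wD^+$.

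Conversely, take any conformant sequence and any packet $j$. For some $i\le j$ we have $d_{j,H+1}=d_{i,H}+\sum_{q=i}^jw_{c_q}l_q/r_w$. Packets $i+1,\dots,j$ contain at most $\sigma_n-x_n(i^+)+r_n(a_j-a_i)$ bits of class $n$. Therefore
\begin{equation}\label{eq-bb}
r_w(d_{j,H+1}-a_j)\le w_{c_i}l_i+\sum_nw_n\big(\sigma_n-x_n(i^+)\big)+r_w(d_{i,H}-a_i).
\end{equation}
Keep packets $1,\dots,i$ and replace the rest as follows. At time $a_i$, each class $n$ sends $\sigma_n-x_n(i^+)$ further bits. After that it sends a packet of length $r_n\varepsilon$ every $\varepsilon$ time units until time $d_{i,H}$, where $\varepsilon\le\min_nL_n/r_n$.

This sequence is conformant, and $d_{i,H}>a_i$ is unchanged. Just before $d_{i,H}$, packet $i$ and all later arrivals are still present. As $\varepsilon\to0$, their weighted length tends to the right side of (\ref{eq-bb}). Hence $B_w^*\ge r_wD^+$.

For $H=1$ the extended path has two nodes, so Th.~\ref{th-db}(a) holds with equality. Since $V(u_1,u_2)=\max\{u_1,u_2\}$, this gives (\ref{eq-newb}).
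\qed

\subsubsection{Proof of Theorem \ref{th-gr}}

Use the standard meters with $\pi_b=0$, leaving out that of class $n$ if it is unpoliced. Add the clock meter with $\pi_b=1/R$, and call its multipliers $\nu_h$. Its depth is infinite, so its term in (\ref{eq-dual}) is zero if $\nu_1\le\dots\le\nu_H\le1/R$ and infinite otherwise. The inequality $\nu_H\le 1/R$ already follows from the constraints. Thus $F=\Psi_n(R)$, and the bounds follow from (\ref{eq-clock}) and (\ref{eq-plus}).

If class $n$ is unpoliced, the smallest admissible values are $\mu_{k,h}=m_{k,h}$ for $k\ne n$ and $\nu_h=\max_{g\le h}m_{n,g}$. The program is therefore feasible exactly when $\bar\rho_h+Rm_{n,g}\le1$ for all $g\le h$. This is (\ref{eq-rate}).

For $H=1$ and a policed class, $\Lambda=0$ and it is optimal to take $\mu_k=m_k$ for $k\neq n$. We may also take $\mu_n=\vartheta m_n$ and $\nu=(1-\vartheta)m_n$ with $\vartheta\in[0,1]$. The remaining constraint is
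\begin{equation}\label{eq-theta}
\vartheta r_n+(1-\vartheta)R\le R_n ,
\end{equation}
whose least solution in $[0,1]$ is $\theta$.
\qed

\subsubsection{Proof of Theorem \ref{th-sc}}

We first express the service curve in terms of packet times, in the spirit of \cite{Jiang03}. The function $Y(t)=\inf_{0\le s\le t}\{A_n(s)+R(t-s)\}$ is the output of a fluid server of rate $R$ fed by class $n$. That server emits packet $j$ between $s_j=GRC_j-l_j/R$ and $GRC_j$. The service curve inequality for $R(t-T)^+$ reads $A_n^*(t)\ge Y((t-T)^+)$.

This inequality holds if $d_{j,H}\le s_j+T$ for all class $n$ packets, because every packet that the fluid server has begun by $t-T$ has then left by $t$. If $d_{j,H}>s_j+T$ for some $j$, it fails at every $t$ strictly between these two times. By (\ref{eq-clock}),
$$
T^*_n(R)=\sup_{c_j=n}\{d_{j,H}-a_j-z(j^-)/R\}.
$$
The general bounds now follow from (\ref{eq-minus}), with the meters of the previous proof.

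Let $H=1$ and let class $n$ be policed. Let $\tau$ and $\vy$ be the time and traffic between $k_0^-$ and $j^-$, with $k_0$ maximizing (\ref{eq-lpp}). Then $d_{j,1}-a_j=\vm\cdot\vy-\tau+l_jm_n$. For $k\ne n$ we have $y_k\le\sigma_k+r_k\tau$. Averaging the constraints of the two meters of class $n$ gives
$$
y_n\le\theta(\sigma_n-l_j+r_n\tau)+(1-\theta)\big(z(j^-)+R\tau\big).
$$
By (\ref{eq-theta}) and $m_nR_n=1-\bar\rho$, the total coefficient of $\tau$ is nonpositive, and $(1-\theta)m_n\le1/R$. Hence
$$
d_{j,1}-a_j-z(j^-)/R\le\bar\sigma+m_n[l_j+\theta(\sigma_n-l_j)]\le\bar\sigma+m_n[L_n+\theta(\sigma_n-L_n)].
$$

For the reverse inequality, let $\tau=0$ if $R\le R_n$, and $\tau=(\sigma_n-L_n)/(R-r_n)$ otherwise. Take an ordinary step of duration $\tau$ with $y_n=R\tau$ and $y_k=\sigma_k+r_k\tau$ for $k\ne n$. Its end levels are $\sigma_k$ for class $k\ne n$, $\sigma_n-L_n$ for class $n$, and $0$ for the clock meter. Follow it by a single step of class $n$ and length $L_n$.

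In the realization of Lemma~\ref{lm-plan}(b), the packet $j$ of the single step has $z(j^-)=o(1)$. Its delay is at least $\bar\sigma+m_n(R-R_n)\tau+m_nL_n-o(1)$, which tends to the claimed value.
\qed

\subsubsection{Proof of Theorem \ref{th-int}}

For the upper bound, use the plan given by (\ref{eq-pos}), with $h_*\le H$ maximizing $\lambda_{h_*}$. It satisfies $d_{j,H}\le a_{k_0}+\sum_h\vm_h\cdot\vy_h+\Lambda$.

Let $e_p(i^-)$ and $e_p(i^+)$ be the times at which node $p$ starts and finishes packet $i$, and let $e_0(i^\pm)=a_i$. Then
$$
e_p(P_h)\ge e_{p-1}(P_h),\qquad e_p(P_h)\ge e_p(P_{h-1})+\vm_p\cdot\vy_h,\qquad e_p(P_0)\ge a_{k_0}.
$$
So the choice $G_{p,h}=e_p(P_h)-a_{k_0}$ for $h\ge1$ is feasible. Since $G_{g,H}=d_{j,g}-a_{k_0}$, we get $d_{j,H}-d_{j,g}\le\Phi_g+\Lambda$.

For the lower bound, take a feasible point and realize its plan as in the proof of Lemma~\ref{lm-plan}(b). The probe $j$ has $d_{j,H}\ge1+\sum_h\vm_h\cdot\vy_h-o(1)$. It remains to bound $d_{j,g}$ from above.

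Number the rounds $s=1,\dots,MH$. Let $\Gamma_{p,s}$ interpolate linearly between the values $\Gamma_{p,Mh}=1+G_{p,h}$. Let $\omega_{p,s}$ be the service time of round $s$ at node $p$. Let $\varepsilon=o(1)$ bound all $\omega_{p,s}$ and all service times of the probe. The constraints on $G$ give
$$
\Gamma_{p-1,s}\le\Gamma_{p,s},\qquad \Gamma_{p,s-1}+\omega_{p,s}\le\Gamma_{p,s}.
$$
Define $f_{0,s}=\Gamma_{0,s}$, which is the arrival time of round $s$. Put $f_{p,0}=1$ and $f_{p,s}=\max\{f_{p-1,s},f_{p,s-1}\}+\omega_{p,s}$. By induction on $p+s$, rounds $1,\dots,s$ have left node $p$ by time $f_{p,s}$, and $f_{p,s}\le\Gamma_{p,s}+p\varepsilon$.

Thus, by time $1+G_{g,H}+g\varepsilon$, the probe has arrived and all other packets have left the first $g$ nodes. It follows that $d_{j,g}\le1+G_{g,H}+2g\varepsilon$. Letting $M\to\infty$ gives $D^*_g\ge\Phi_g$.
\qed

\subsubsection{Proof of Theorem \ref{th-np}}

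There are $\sum_{K\ge1}\binom{H-2}{K-1}N^K=N(N+1)^{H-2}$ patterns. For each of them, maximizing (\ref{eq-value}) is a linear program of the stated size. The first claim thus follows from Lemma~\ref{lm-pat}.

For the second, we reduce from minimum vertex cover, which is NP-hard \cite{Karp72}. Take a graph with vertices $2,\dots,H-1$, edge set $\mathcal E$ and minimum cover size $v$. Use a class $0$ and one class for each edge $e$. All classes have $L_n=1$, $\sigma_n=\sigma=2H$ and $r_n=1/(4HN)$. Set
$$
m_{0,1}=4,\qquad m_{0,h}=3\ \ (h>1),\qquad m_{e,h}=1+\one_{\{h\in e\}} .
$$
All loads are at most $1/H$. We show that
\begin{equation}\label{eq-vc}
D^*=(4+2|\mathcal E|)\,\sigma+3(H-1)-v .
\end{equation}

Fix a pattern and a plan of total duration $\tau$. Summing (\ref{eq-plan}) shows that each class sends at most $\sigma+\tau/(4HN)$ bits. One bit contributes at most $4H$ to (\ref{eq-value}). Trimming every class to at most $\sigma$ bits therefore loses at most $\tau$. So $W$ is at most the total contribution of the remaining bits, with no deduction for time.

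Give each class $0$ bit the base value $4$ and each edge-class bit the base value $2$. A bit in an ordinary step contributes at most its base value. Consider single step $q$, and let $s=h_q-h_{q-1}\ge1$. A class $0$ bit there exceeds its base value by $3s-1$, or by $3s$ if $q=1$. An edge-class bit exceeds it by at most $s+1\le3s-1$. Since $\ell_q\le1$,
\begin{equation}\label{eq-vc2}
W\le(4+2|\mathcal E|)\,\sigma+3(H-1)-(K-1).
\end{equation}

If $\{h_1,\dots,h_{K-1}\}$ is a vertex cover, then $K-1\ge v$. Otherwise it misses some edge $e$, and the bits of class $e$ in ordinary steps contribute only $1$ each. At most $H-1$ bits lie in single steps, so the allowance $2\sigma$ for class $e$ can be replaced by $\sigma+H-1$. This lowers (\ref{eq-vc2}) by $H+1>v$. In both cases, $W$ is at most the right side of (\ref{eq-vc}).

To attain this value, let $\{h_1,\dots,h_{K-1}\}$ be a minimum cover and let all durations be zero. Give every single step class $0$ and length $1$. Put the other $\sigma-K$ bits of class $0$ in the ordinary step at node $1$. Put the $\sigma$ bits of each class $e$ in an ordinary step at an endpoint of $e$. Then (\ref{eq-vc2}) is an equality with $K-1=v$.
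\qed

\subsection{Comparison}\label{sec-4b}

\paragraph{Delay.} For $H=1$, parts (a) and (b) of Th.~\ref{th-db} both reduce to the delay theorem of \cite{Jiang13}. For any $H$, the inequalities $L_n\le\sigma_n$ give $U\le\sum_h\vm_h\cdot\vs$. So the one-node bounds may be added using the burst sizes at the ingress, and the exponential growth in Cor.~\ref{co-hop} does not occur. Cor.~\ref{co-slow} corresponds to the slow-down $\mu_{n,h}=\max_gm_{n,g}$. Part (c) replaces its sufficient condition by one that is necessary and sufficient in the limit of short packets.

In the example of Sec.~\ref{sec-lim}, with $H\ge2$, $\sigma$ in bits and time in microseconds,
$$
\Phi=\sigma\,[\,2+(H-2)u\,],\qquad u=(2-1/r)^+ .
$$
This value is attained by giving the slow class at each node the per-bit time $1$, and the fast class $1-u$. For $u=0$ it is optimal by part (c). For $u>0$, take any feasible slow-down, and let $u_h$ be its slow entry minus its fast entry at node $h$. Then $u_h\ge u$, and the two entries add up to at least $2-u_h$. The two variations therefore add up to at least
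$$
\tfrac12\Big[(2-u_1)+(2-u_H)+\sum_{h<H}(u_h+u_{h+1})\Big]\ge2+(H-2)u .
$$

Thus bursts are paid once up to $r=1/2$, and beyond that point their cost grows linearly in $H$. For $H=10$, $r=0.6$ Mbps, $\sigma=10$ kbit and $L_n=1$ kbit, Th.~\ref{th-db} places $D^*$ between $46$ and $56$ ms. Cor.~\ref{co-hop} gives about $1.9$ s, and Cor.~\ref{co-slow} does not apply.

\paragraph{Backlog.} If the $C_n$ are not all equal, (\ref{eq-newb}) is strictly smaller than both terms of (\ref{eq-oldb}). The first term exceeds it by
$$
\sum_n\sigma_n\min\{1,r_\Sigma/C_n\}-\max_nL_n\min\{1,r_\Sigma/C_n\}>0 .
$$
For the second term, compare summand by summand, using $r_\Sigma<\rho\,C_{max}\le C_{max}$.

\paragraph{Guaranteed rate and service curve.} At one node with $R=R_n$, the exact values are $1-\bar\rho$ times the bounds in (\ref{eq-olde}). In a fluid model this gain also follows from the standard FIFO residual service curve \cite{NetCal} and the rate normalization of \cite{Jiang13}, so we do not claim it as new. What Th.~\ref{th-gr} and Th.~\ref{th-sc} add at one node is the exact packet-level value for every $R$. Both values tend to $\sum_k\sigma_k/C_k$ as $R\to\infty$.

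On a path, (\ref{eq-rate}) can be far below the smallest one-node rate $(1-\bar\rho_h)C_{n,h}$. Take the first two nodes of the example, with class 1 unpoliced and $r_2=0.99$ Mbps. Each node in isolation guarantees class 1 at least $0.99$ Mbps, but the path guarantees only $0.01$ Mbps. A long burst of class 1 holds up class 2 at the first node, and the accumulated class 2 traffic then occupies the second node.

\section{Concluding Remarks}\label{sec-5}

We have determined the worst-case performance of single-ingress multiclass FIFO paths up to explicit packet terms, and exactly in the cases stated in Sec.~\ref{sec-4}. Lemma~\ref{lm-main} is proved for arbitrary meters of positive depth. With $\pi=0$ it therefore gives the worst-case delay within $\Lambda$ also when a class has several leaky buckets, or when classes share a bucket such as an access link. Traffic that joins after the first node is not covered. If a minimum packet length is imposed, our upper bounds remain valid, but the lower bounds need not.

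We close with the nearest work on networks. When a node serves all flows alike, tight FIFO delay bounds are known for sink trees \cite{LMMS06}, and an exponential-size mixed-integer program gives the exact delay in feed-forward networks \cite{BS15}. Bouillard \cite{Bou20} gave a polynomial-size linear program for upper bounds, and Scheffler \cite{Sch26} recently improved the bounds for shaped networks. These works allow joining traffic but not class-dependent rates. The idea of describing a worst-case trajectory by a linear program over a few time instants is taken from \cite{BS15, Bou20}. A relation between worst-case delay and backlog, different from Th.~\ref{th-bb}, appears in \cite{Bou18} for arbitrary multiplexing. Service demands that change from stage to stage have been bounded through scaling curves \cite{FS06} and through delay composition \cite{JA08}, and Th.~\ref{th-db} contains the leaky-bucket form of the latter as the case of a constant slow-down.

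\end{document}
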